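# CAN AN ABRUPT RETURN REPLACE GRADUAL WITHDRAWAL? A LOWER BOUND IN A SPIKED TENSOR MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradual withdrawal trains a prompt while a fine-tuned backbone moves back to its pretrained weights. In experiments it beats an abrupt return and a shuffled path, but its analysis shows only that these controls lose a sufficient condition for success. We prove that they fail in a solvable model. The model has one unit-norm prompt, a linear classification loss, and a frozen backbone whose loss is a spiked Gaussian tensor of order $p\ge3$, with signal above an explicit level. Training uses exact warm-up and small projected gradient steps. The dimension tends to infinity with the number of steps fixed but arbitrary. We find an explicit threshold $\gamma_c$ on the teacher's signal-to-noise ratio: no schedule recovers the signal below it, and slow ordered withdrawal recovers it above. Our main result is that abrupt return still fails up to $(1+\zeta)\gamma_c$, where $\zeta>0$ depends only on $p$ and not on the length of the final phase. Shuffled withdrawal fails there too, at a matched budget, when the update is strong and the steps are small enough. Approaching $\gamma_c$ requires an unbounded withdrawal length for every schedule.

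## 1 INTRODUCTION

Visual prompt tuning adapts a frozen network by learning a few tokens (Jia et al., 2022). Anonymous (2026) improves it through *gradual withdrawal*: fine-tune the backbone, then train the prompt while scaling the weight update down to zero. The resulting prompt outperforms its own teacher. It also gains 2.8 VTAB-1k points over removing the update at once, and 4.0 points over visiting the same backbones in random order.

The accompanying analysis assumes a branch of well-conditioned minimizers and shows that small decrements track it. Abrupt and shuffled paths can violate the hypotheses of that result. This does not show that they fail, and it leaves open whether longer training on the frozen backbone would make up the difference. We therefore ask: *Can a long final phase replace a slow, ordered return?*

We answer negatively in the spiked tensor model with side information, a standard model of nonconvex learning. The lower bound faces two difficulties. It must hold where another gradient method succeeds, so general bounds for first-order methods cannot supply it. It must also hold at every horizon, although the long-time behavior of gradient descent on this landscape is poorly understood. We handle both with a convex cone that the dynamics preserve.

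We make three contributions. First, we prove that abrupt return needs a teacher stronger than $\gamma_c$ by a constant factor, uniformly in the horizon. The bound extends to shuffled paths with strong updates and small steps. Second, we prove that the required withdrawal length diverges as the teacher approaches $\gamma_c$. Third, we show that slow withdrawal attains $\gamma_c$ without any branch assumption, so no schedule improves its threshold. All three results concern the model and optimizer of Section 3.

## 2 RELATED WORK

**Spiked Tensors and Side Information.** Montanari & Richard (2014) introduced the model. They found the exact threshold for approximate message passing (AMP) initialized with side information, and sufficient conditions for power iteration. Ben Arous et al. (2020) showed that gradient methods from uninformative starts need a signal that grows with the dimension. Das & Schramm (2026) study annealed dynamics in that regime. We keep the signal bounded and start from an informative point.

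**Gradient Methods and Message Passing.** Our $\gamma_c$ is the threshold of the Bayes AMP recursion that reuses the side information at every step. Lower bounds for general first-order methods (Celentano et al., 2020) and low-degree polynomials (Fu et al., 2026) match AMP in matrix models. Bounds of that kind cannot show failure above the AMP threshold.

The closest work is that of Sarao Mannelli et al. (2019, 2020). They predict that gradient flow and Langevin dynamics fall strictly short of AMP in a spiked matrix–tensor model, and observe numerically that annealing one channel helps. Their gap rests on numerical extrapolation and a long-time ansatz. To our knowledge, Theorem 1 is the first proof of such a gap, uniform in the horizon, for warm-started gradient descent on a spiked tensor with bounded signal.

**Spin-Glass Methods.** Our limiting recursion is a discrete version of the equations of Cugliandolo & Kurchan (1993), justified by Ben Arous et al. (2006). Positivity of their response function also appears in Dembo et al. (2007). We derive the limit by Gaussian conditioning (Bolthausen, 2014), in a tree basis like that of Jones & Pesenti (2024). The field-strength condition in Appendix C is the known trivialization threshold (Belius et al., 2022). Huang & Sellke (2023) follow critical points under a decreasing field in that regime. The main new ingredient here is the memory inequality of Lemma 3.

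## 3 PRELIMINARIES

**Data and model.** Fix $p\ge3$ and put $k=p-1$. Let $v\in\mathbb R^d$ be an unknown unit vector. An example has a uniform label $y=\pm1$ and two input channels,

$$X=y\lambda p^{-1/2}v^{\otimes p}+\text{noise},\qquad X'=y\sqrt\gamma\,v+\text{noise}.$$

The noises are independent standard Gaussians in $\mathrm{Sym}^p(\mathbb R^d)$ and $\mathbb R^d$. We draw $d$ examples. The prompt is a unit vector $z$, as after LayerNorm. The backbone $\theta=(\sigma,b)$ has a gate $\sigma\in[0,1]$ and a vector $\|b\|\le1$. For a fixed gain $\Lambda>0$, the logit is

$$f=(1-\sigma)\,p^{-1/2}\langle X,z^{\otimes p}\rangle+\sigma\Lambda\langle X',z+b\rangle. \tag{1}$$

The loss is the training average of $-yf$. The pretrained backbone $\theta_0=(0,0)$ ignores the second channel.

**Teacher and path.** Let $g$ be the training average of $yX'$, so $g\sim N(\sqrt\gamma\,v,I/d)$. Prompt-free fine-tuning sets $z=0$ and minimizes over $\theta$, giving $\theta_{\rm FT}=(1,g/\|g\|)$. Along $\theta_0+\alpha(\theta_{\rm FT}-\theta_0)$, the prompt loss is $-H_\alpha(z)$ up to a constant, where

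$$H_\alpha(z)=(1-\alpha)\Big[\frac\lambda p\langle z,v\rangle^p+\frac{\langle G,z^{\otimes p}\rangle}{\sqrt{pd}}\Big]+\alpha\Lambda\langle g,z\rangle \tag{2}$$

and $G$ is a standard Gaussian symmetric tensor independent of $g$.

**Training.** Exact warm-up at $\alpha=1$ gives $z_0=g/\|g\|$. Writing $\operatorname{grad}$ for the gradient tangent to the sphere, we take

$$z_{t+1}=\frac{z_t+\eta\operatorname{grad}H_{\alpha_t}(z_t)}{\|z_t+\eta\operatorname{grad}H_{\alpha_t}(z_t)\|},\qquad m_t=\langle z_t,v\rangle. \tag{3}$$

A *schedule* is a sequence $\alpha_t\in[0,1]$ chosen independently of the data. It has *length* $T_d$ if $\alpha_t=0$ for $t\ge T_d$. Abrupt return has length zero. Direct tuning from a random prompt is the case $\gamma=0$, $T_d=0$.

All parameters, schedules and horizons are fixed as $d\to\infty$. "With high probability" refers to this limit. A deployed prompt with overlap $m$ has test accuracy $\Phi(\lambda m^p/\sqrt p)$, where $\Phi$ is the normal distribution function. The teacher's accuracy tends to $\Phi(\gamma/\sqrt{1+\gamma})$.

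**The threshold.** We assume throughout that $\lambda^2>k^k/(k-1)^{k-1}$, which reads $\lambda>2$ for $p=3$. Define

$$\gamma_c=\max_{0\le q\le1-1/k}\Big[\frac q{1-q}-\lambda^2q^k\Big]. \tag{4}$$

Let $q_c$ be the maximizer, and let $q_+$ be the root of the bracket in $(1-1/k,1)$. As $\lambda\to\infty$, we have $\gamma_c,q_c\to0$ and $q_+\to1$.

## 4 MAIN RESULTS

### 4.1 WHICH PATHS FAIL

Put $K=\lambda+p+\Lambda\sqrt{1+\gamma}$.

**Theorem 1 (lower bound).** There is $\zeta>0$, depending only on $p$, with the following property. Let $\eta\le1/(2K)$, and suppose one of these conditions holds.

- **(a) Weak teacher.** $\gamma<\gamma_c$, and the schedule is arbitrary.
- **(b) Abrupt or short return.** The schedule has length $T_d$, and $\gamma\le(1+\zeta e^{-4K\eta T_d})\gamma_c$.
- **(c) Return without a slow descent.** The schedule has length $T_d$, $\Lambda\ge1/\zeta$, and $\gamma\le(1+\zeta)\gamma_c$. For some integer $1\le n\le\zeta/\eta$, every $n$ consecutive values among $\alpha_0,\dots,\alpha_{T_d-1}$ have mean at least $1/4$.

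Then for every fixed $T$, with high probability, $m_t^2<q_c$ for all $t\le T$.

By (b), passing $q_c$ with a teacher of strength $(1+\xi)\gamma_c$, $\xi>0$, requires

$$\eta T_d\ge\frac1{4K}\log\frac\zeta\xi. \tag{5}$$

This holds for every shape of schedule and every length of final phase.

### 4.2 WHICH PATHS SUCCEED

**Theorem 2 (slow withdrawal attains the threshold).** Let $\gamma>\gamma_c$ and $\Lambda,\varepsilon>0$. There are $\eta_0,\kappa>0$ such that the following holds for every $\eta\le\eta_0$. Take any schedule of length $T_d$ with $\alpha_0=1$ and $0\le\alpha_t-\alpha_{t+1}\le\kappa\eta$. Then for every fixed $T\ge T_d$, with high probability, $|m_T-\sqrt{q_+}|\le\varepsilon$.

**Corollary (matched paths).** Let $\gamma_c<\gamma\le(1+\zeta)\gamma_c$, $\Lambda\ge1/\zeta$ and $\varepsilon>0$. For all small enough $\eta$, there is $T_d=O(1/\eta)$ such that the following hold with high probability, for every fixed total budget $T\ge T_d$.

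- Linear and cosine withdrawal end with $m_T\ge\sqrt{q_+}-\varepsilon$.
- Abrupt return ends with $m_T^2<q_c$.
- All but an $\varepsilon$ fraction of the permutations of the $T_d$ withdrawal values end with $m_T^2<q_c$.

*Proof.* Take $T_d=\lceil2/(\kappa\eta)\rceil+1$ and a linear or cosine grid of $T_d$ values from $1$ to $0$. Theorem 2 and Theorem 1(b) give the first two claims. Both grids have mean $1/2$. Put $n=\lfloor\zeta/\eta\rfloor$. By Hoeffding's (1963) inequality for sampling without replacement, a given window of a random permutation has mean below $1/4$ with probability at most $e^{-n/8}$. Since $T_de^{-n/8}\to0$ as $\eta\to0$, Theorem 1(c) gives the last claim. □

### 4.3 WHY AN ABRUPT RETURN LOSES

In the limit, each iterate is a nonnegative combination of $g$ and one noisy observation of $v$ from each earlier iterate. Near $\gamma_c$, passing $q_c$ requires an almost lossless combination. It must give substantial weight to $g$, and almost none to observations made just after warm-up.

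Once the update is removed, $g$ survives only through memory of earlier iterates. Lemma 3 shows that this memory always carries the early observations with it. *The prompt cannot keep the teacher's direction and discard the noise it collected on leaving that direction.* Slow withdrawal keeps supplying $g$ through the loss, so it has no such constraint. Appendices A–C give the proofs.

## 5 WHAT THE THRESHOLDS MEAN

**A numerical instance.** For $p=3$ and $\lambda=5$, we have $\gamma_c\approx0.0104$, $q_c\approx0.0209$ and $q_+\approx0.958$. Table 1 evaluates the accuracy formulas in the setting of the corollary.

Table 1: **Limiting test accuracy** for $\gamma$ just above $\gamma_c$.

| Method | Deployed backbone | Accuracy |
|---|---|---|
| Fine-tuned teacher | $\theta_{\rm FT}$ | about 50.4% |
| Direct prompt tuning | $\theta_0$ | below 50.4% |
| Abrupt return | $\theta_0$ | below 50.4% |
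| Shuffled path | $\theta_0$ | below 50.4% |
| Gradual withdrawal | $\theta_0$ | about 99.7% |

**Scope.** The accuracy gap is large, but the interval of teachers on which we prove it is narrow, since we have not optimized $\zeta$. We do not claim that the logarithm in Eq. (5) is sharp. The model is not a transformer. The lower bound does not cover momentum, adaptive optimizers, distillation, or horizons that grow with $d$.

## 6 CONCLUSION

In this model, no schedule improves on the teacher threshold of gradual withdrawal, and schedules of bounded duration cannot match it. Abrupt return loses a constant factor that no fixed amount of later training recovers. Finding the exact threshold of abrupt return remains open.

## AI USE STATEMENT

An AI system derived the results and wrote this manuscript. No experiments were run.

# Technical Appendices

## A THE HIGH-DIMENSIONAL LIMIT

Let $\mathcal T_0=\{v,w\}$ consist of two symbols. Let $\mathcal T_{j+1}$ consist of $v$, $w$ and all multisets of $k$ elements of $\mathcal T_j$. These are finite, increasing sets of rooted trees. Let $\mathcal H$ be the Hilbert space with orthonormal basis $\bigcup_j\mathcal T_j$. Inequalities between vectors are coordinatewise.

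For a multiset $I$ of basis vectors, let $E_I$ be the unit symmetric tensor defined by

$$\langle E_I,x^{\otimes|I|}\rangle=\sqrt{|I|!/I!}\,\prod_{i\in I}x_i,$$

where $I!$ is the product of the factorials of the multiplicities. For $|I|=k$, sending $E_I$ to the basis vector $I$ defines an isometry $J$ from $\mathrm{Sym}^k\mathcal H$ onto $\{v,w\}^\perp$. If $0\le x\le x'$, then $0\le Jx^{\otimes k}\le Jx'^{\otimes k}$.

On $\mathcal H$, put $g=\sqrt\gamma\,v+w$ and

$$\mathsf H_\alpha(x)=(1-\alpha)\Big[\frac\lambda p\langle x,v\rangle^p+\langle x,Jx^{\otimes k}\rangle\Big]+\alpha\Lambda\langle g,x\rangle.$$

Let $x_t$ follow Eq. (3) for $\mathsf H$, from $x_0=g/\|g\|$.

**Lemma 1 (tree limit).** For every fixed $T$, $\langle z_T,v\rangle\to\langle x_T,v\rangle$ in probability.

*Proof.* Number $\mathcal T_T$ as $1,\dots,N$ in order of depth. We construct orthonormal $e_1,\dots,e_N\in\mathbb R^d$. Take $e_1=v$, and let $e_2$ be the normalized component of $g$ orthogonal to $v$. The coordinates of $g$ tend to $(\sqrt\gamma,1)$.

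Each $j\ge3$ is a multiset $I_j$ of earlier indices. Form $E_{I_j}$ from the vectors already constructed. Let $f_j$ be the projection of $\sqrt{p/d}\,G[E_{I_j},\cdot]$ onto $\{e_1,\dots,e_{j-1}\}^\perp$, and set $e_j=f_j/\|f_j\|$.

Step $j$ reveals $G$ on the tensors $\sqrt p\,\mathrm{Sym}(E_{I_j}\otimes f)$ with $f\perp e_1,\dots,e_{j-1}$. This map of $f$ is an isometry. Its image is orthogonal to the tensors revealed at any step $i<j$. Indeed, $f$ can pair only with the last factor of such a tensor, which leaves $\langle E_{I_j},E_{I_i}\rangle=0$. Conditionally on the past, $f_j$ is therefore $N(0,I/d)$ on a space of dimension $d-j+1$. Hence $\|f_j\|\to1$.

Complete the $e_j$ to a basis. The revealed space is spanned by the $E_{I_j\cup\{l\}}$ with $l\ge j$. The coefficient of $G/\sqrt d$ on such a tensor is $\|f_j\|$ if $l=j$, and zero otherwise. Every other coefficient is conditionally $N(0,1/d)$. On the span of $e_1,\dots,e_N$, the noise term of Eq. (2) thus converges coefficientwise to

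$$\sum_{j\ge3}x_j\langle E_{I_j},x^{\otimes k}\rangle=\langle x,Jx^{\otimes k}\rangle.$$

In both models, for $t<T$, the gradient at a point in the span of $\mathcal T_t$ lies in the span of $\mathcal T_{t+1}$. The first $T$ iterates therefore depend only on these finitely many coefficients, and they do so continuously. □

From now on we work in $\mathcal H$ and write $m_t=\langle x_t,v\rangle$. With $Y(x)=\lambda\langle x,v\rangle^kv+Jx^{\otimes k}$,

$$\nabla\mathsf H_\alpha(x)=(1-\alpha)\big[Y(x)+k\,(J^*x)[x^{\otimes(k-1)},\cdot]\big]+\alpha\Lambda g. \tag{6}$$

Its norm is at most $K$ on the unit ball.

## B PROOF OF THE LOWER BOUND

**Constants.** The bracket in Eq. (4) vanishes at $0$ with positive slope and is negative at $1-1/k$. Its critical points solve $k\lambda^2q^{k-1}(1-q)^2=1$. Thus $q_c$ is the smaller of the two solutions, and $q_c<(k-1)/(k+1)$. With $a=\lambda q_c^{k/2}$, this gives

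$$1-q_c>\frac2p,\qquad\gamma_c+a^2=\frac{q_c}{1-q_c},\qquad\frac{a^2}{\gamma_c+a^2}=\frac1{k(1-q_c)}\in\Big(\frac1k,\frac34\Big). \tag{7}$$

We will take $\zeta\le1/k$. In every case of Theorem 1, it follows that

$$\max(\gamma,a^2)\le(1-k^{-2})(\gamma_c+a^2). \tag{8}$$

Fix $c=1/(2k^2\sqrt p)$ and $\epsilon_0=\min(2^{-k},c^2/2)$. In this appendix, $C$ denotes constants depending only on $p$.

**Lemma 2 (positivity).** If $\eta\le1/(2K)$, then $x_t\ge0$ and

$$x_t=\beta_tg+\sum_{s<t}R_{ts}Y(x_s),\qquad\beta_t,R_{ts}\ge0. \tag{9}$$

*Proof.* This holds at $t=0$. Given Eq. (9), we have $J^*x_t=\sum_sR_{ts}x_s^{\otimes k}$. Put $\nu_t=\langle\nabla\mathsf H_{\alpha_t}(x_t),x_t\rangle\in[0,K]$ and $\rho_t=1-\eta\nu_t\ge1/2$. By Eq. (6),

$$D_tx_{t+1}=\rho_tx_t+\eta\alpha_t\Lambda g+\eta(1-\alpha_t)\Big[Y(x_t)+k\sum_{s<t}R_{ts}\langle x_t,x_s\rangle^{k-1}x_s\Big], \tag{10}$$

where $1\le D_t\le\sqrt{1+\eta^2K^2}$. Substituting Eq. (9) for the terms $x_t$ and $x_s$ defines nonnegative coefficients at time $t+1$. □

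Let $S_t=\sum_sR_{ts}$, and let $t_1\le\infty$ be the first time with $S_t\ge\epsilon_0$. Call $s$ *early* if $s<t_1$, and *late* otherwise.

A nonnegative combination $y$ of iterates inherits a representation $\beta(y)g+\sum_sR_s(y)Y(x_s)$ from Eq. (9), with $\beta(y)=\langle y,w\rangle$. Its *early mass* is $r(y)=\sum_{s<t_1}R_s(y)$.

**Lemma 3 (memory inequality).** Let $\eta\le1/(2K)$, let the schedule have length $T_d$, and suppose $t_1<\infty$. Put $t_2=\max(t_1,T_d)$ and $\epsilon_1=\epsilon_0e^{-2K\eta(t_2-t_1)}$. Every nonnegative combination $y$ of late iterates satisfies

$$\beta(y)^2\le\big(\epsilon_1^{-1}+3k2^k\big)\,r(y)\,\|y\|. \tag{11}$$

*Proof.* Define $\bar x=v+w+\epsilon_0J\bar x^{\otimes k}$ by recursion on depth. Since $2+\epsilon_0^24^k\le4$, induction on depth gives $\|\bar x\|\le2$. For early $s$, we have $x_s=m_sv+\beta_sw+\sum_iR_{si}Jx_i^{\otimes k}$ with $S_s<\epsilon_0$. Induction on $s$ then gives $x_s\le\bar x$.

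Define the linear functional

$$L(x)=\epsilon_1^{-1}\langle x,w\rangle+3k\langle J^*x,\bar x^{\otimes k}\rangle.$$

It is nonnegative on nonnegative vectors and has norm at most $\epsilon_1^{-1}+3k2^k$. The set $\mathcal C=\{(\beta,r,L)\in\mathbb R_+^3:\beta^2\le rL\}$ is a convex cone. It therefore suffices to show that the triple of each late iterate lies in $\mathcal C$. Write $r_t=r(x_t)$.

We have $r_{t_1}\ge\epsilon_0$, and Eq. (10) gives $r_{t+1}\ge\rho_tr_t/D_t\ge e^{-2K\eta}r_t$. For $t_1\le t\le t_2$, it follows that $r_t\ge\epsilon_1$. Hence $\beta_t^2\le\beta_t\le r_tL(x_t)$.

Now let $t\ge t_2$, so that $\alpha_t=0$, and assume the claim up to $t$. The terms of the sum in Eq. (10) with late $s$ have triples in $\mathcal C$. It remains to treat

$$x'=\rho_tx_t+\eta Y(x_t)+\eta k\sum_{s<t_1}R_{ts}\langle x_t,x_s\rangle^{k-1}x_s.$$

Put $M=\langle x_t,\bar x\rangle$ and $\iota=\sum_{s<t_1}R_{ts}\langle x_t,x_s\rangle^{k-1}\beta_s$. The triple of $x'$ satisfies

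$$\beta'=\rho_t\beta_t+\eta k\iota,\qquad r'\ge\rho_tr_t,\qquad L'\ge\rho_tL(x_t)+3k\eta M^k.$$

Since $\beta_t\le M$, and $\langle x_t,x_s\rangle\le M$ for early $s$, we have $\beta_t\iota\le r_tM^k$. By Cauchy–Schwarz,

$$\iota^2\le\Big(\sum_{s<t_1}R_{ts}\langle x_t,x_s\rangle^k\Big)\big\langle J^*x_t,\;x_t^{\otimes(k-2)}\otimes w\otimes w\big\rangle\le r_tM^k.$$

Using $\eta k\le1/2\le\rho_t$, we conclude that

$$\beta'^2\le\rho_t^2r_tL(x_t)+(2\rho_t+\eta k)\,\eta k\,r_tM^k\le r'L'.\qquad\square$$

**Proof of Theorem 1.** Let $q_t$ be the squared norm of the projection of $v$ onto the convex cone generated by $x_0,\dots,x_t$. Equivalently, $\sqrt{q_t}$ is the largest overlap of $v$ with a unit vector of that cone. So $m_t^2\le q_t$, and by Lemma 1 it suffices to prove $q_t<q_c$ for all $t$.

Eqs. (7) and (8) give $q_0=\gamma/(1+\gamma)<q_c$. Suppose for contradiction that $q_t<q_c\le q_{t+1}$.

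*Step 1: crossing must be almost lossless.* Add to $x_0,\dots,x_t$ a generator that moves along the segment from $x_t$ to $x_{t+1}$. The largest overlap changes continuously, because convex combinations of these nonnegative unit vectors stay away from zero. Stop when the projection of $v$ is $\sqrt{q_c}\,u$ with $\|u\|=1$. The projection conditions give

$$\langle u,v\rangle=\sqrt{q_c},\qquad0\le m_s\le\sqrt{q_c}\,\langle x_s,u\rangle\quad(s\le t).$$

Write $u=\beta g+\sum_{s\le t}R_sY(x_s)$, and put

$$A=J^*u=\sum_sR_sx_s^{\otimes k},\qquad\omega=\langle A,u^{\otimes k}\rangle,\qquad\delta=\|A-\omega u^{\otimes k}\|.$$

Then $\beta^2+\omega^2+\delta^2=1-q_c$, and

$$\sqrt{q_c}=\sqrt\gamma\,\beta+\lambda\sum_sR_sm_s^k\le\sqrt\gamma\,\beta+a\omega. \tag{12}$$

Cauchy–Schwarz and Eq. (7) yield $(\gamma+a^2)\delta^2\le(1-q_c)(\gamma-\gamma_c)$. This is impossible for $\gamma<\gamma_c$, which proves (a). Otherwise,

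$$\delta^2\le\gamma/\gamma_c-1. \tag{13}$$

Divide Eq. (12) by $\sqrt{\gamma_c+a^2}$. The left side becomes $\sqrt{1-q_c}$. By Eq. (8), both coefficients on the right are at most $1-1/(2k^2)$. Since $\beta,\omega\le\sqrt{1-q_c}$, we obtain $\beta,\omega\ge c$.

*Step 2: an almost lossless vector has little early mass.* For early $s\le t$, we have $\|J^*x_s\|\le S_s<\epsilon_0$. Therefore

$$\beta_s^2\ge1-q_c-\epsilon_0^2\ge c^2. \tag{14}$$

Let $e=\omega w-\beta Ju^{\otimes k}$. Then $e\perp u$ and $\|e\|\le1$. For early $s\le t$,

$$\langle x_s,u\rangle\ge\beta_s\beta\ge c^2,\qquad\langle x_s,e\rangle\ge\omega\beta_s-\epsilon_0\ge c^2/2.$$

Define $\phi(x)=\langle J^*x,u^{\otimes(k-2)}\otimes e\otimes e\rangle$, a linear functional of norm at most one. For any nonnegative combination $y$ of $x_0,\dots,x_{t+1}$,

$$\phi(y)=\sum_{s\le t}R_s(y)\langle x_s,u\rangle^{k-2}\langle x_s,e\rangle^2\ge\frac{c^{2k}}4\,r(y). \tag{15}$$

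Since $e\perp u$, we have $\phi(u)\le\delta$. Hence $r(u)\le C\delta$.

*Step 3: the memory inequality forces early mass.* Consider

$$y=\sum_{t_1\le s\le t}R_s\langle x_s,u\rangle^{k-1}x_s.$$

The same sum over all $s\le t$ is $A[u^{\otimes(k-1)},\cdot]$, which lies within $\delta$ of $\omega u$. Thus $\|y-\omega u\|\le\delta+r(u)\le C\delta$. It follows that

$$\|y\|\le C,\qquad\beta(y)\ge c^2-C\delta,\qquad\phi(y)\le C\delta.$$

Eq. (15) gives $r(y)\le C\delta$. For small $\zeta$, Eq. (13) gives $\beta(y)\ge c^2/2$. In particular $y\ne0$, so $t_1\le t$. Lemma 3 now yields $c^4/4\le C\delta/\epsilon_1$. With Eq. (13),

$$\gamma/\gamma_c-1\ge C^{-1}e^{-4K\eta(t_2-t_1)}. \tag{16}$$

Since $t_2-t_1\le T_d$, this contradicts (b) once $\zeta<C^{-1}$.

*Step 4: case (c).* It suffices to show $t_1>T_d$, for then $t_2=t_1$ in Eq. (16). Suppose $t_1\le T_d$. For early $s$, positivity and Eq. (14) give $\nu_s\ge\alpha_s\Lambda\beta_s\ge c\Lambda\alpha_s$. By Eq. (10),

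$$S_{s+1}\le\rho_sS_s+\eta(1+k\epsilon_0^2)\le e^{-c\eta\Lambda\alpha_s}S_s+2\eta.$$

Unroll from $S_0=0$ and use the window condition:

$$S_{t_1}\le2\eta\sum_{j\ge0}e^{-c\eta\Lambda n\lfloor j/n\rfloor/4}\le2\eta n+\frac8{c\Lambda}\le\Big(2+\frac8c\Big)\zeta.$$

For small $\zeta$ this is below $\epsilon_0$, contradicting the definition of $t_1$. □

## C PROOF OF THE UPPER BOUND

Constants in this appendix may depend on $p,\lambda,\gamma,\Lambda$. For $m\in[0,1]$, put

$$N=\sqrt{(1-\alpha)^2+\alpha^2\Lambda^2},\qquad B=(1-\alpha)\lambda m^k+\alpha\Lambda\sqrt\gamma,\qquad Q=\sqrt{N^2+B^2},$$

$$U_\alpha(m)=(1-\alpha)\lambda m^p/p+\alpha\Lambda\sqrt\gamma\,m+N\sqrt{1-m^2}.$$

Then $U_\alpha'(m)=B-Nm/\sqrt{1-m^2}$, which vanishes exactly when $m=B/Q$. Define the *field margin* $\Delta=Q-(1-\alpha)\sqrt k$. It is nondecreasing in $m$.

**Lemma 4 (scalar envelope).** Let $x\ge0$ be a unit vector with overlap $m$. Then $\mathsf H_\alpha(x)\le U_\alpha(m)$. If $\Delta>0$, then both $|m-B/Q|$ and $U_\alpha(m)-\mathsf H_\alpha(x)$ are at most $C\|\operatorname{grad}\mathsf H_\alpha(x)\|/\Delta$.

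*Proof.* The vectors $v,w,Jx^{\otimes k}$ are orthonormal. Let $m,\beta,\omega$ be the coordinates of $x$ along them. Then

$$U_\alpha(m)-\mathsf H_\alpha(x)=N\sqrt{1-m^2}-(1-\alpha)\omega-\alpha\Lambda\beta\ge0$$

by Cauchy–Schwarz.

The vector $F=(1-\alpha)Y(x)+\alpha\Lambda g$ lies in their span and has norm $Q$. Let $\vartheta\le\pi/2$ be its angle with $x$. The distance from $x$ to the span is $\|J^*x-\omega x^{\otimes k}\|$, so this norm is at most $\sin\vartheta$.

For unit $e\perp x$, the tensor $\mathrm{Sym}(x^{\otimes(k-1)}\otimes e)$ has norm $k^{-1/2}$ and is orthogonal to $x^{\otimes k}$. The tangential part of $k(J^*x)[x^{\otimes(k-1)},\cdot]$ thus has norm at most $\sqrt k\sin\vartheta$. The tangential part of $F$ has norm $Q\sin\vartheta$. Eq. (6) gives $\|\operatorname{grad}\mathsf H_\alpha(x)\|\ge\Delta\sin\vartheta$.

Finally, $\|x-F/Q\|\le\vartheta$. This gives $|m-B/Q|\le\vartheta$ and $U_\alpha(m)-\mathsf H_\alpha(x)\le2N\vartheta$. □

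**The overlap to be followed.** Let $\gamma>\gamma_c$ and $\bar m=\sqrt{1-1/k}$. Let $m_o(\alpha)\in[0,\infty]$ solve $\alpha\Lambda\lambda m^k=(1-\alpha)\sqrt\gamma$, and put $\ell(\alpha)=\min(m_o(\alpha),\bar m)$. The function $\ell$ is continuous, and $U_\alpha'(\ell(\alpha))>0$ for the following reasons.

- If $m_o\le\bar m$, then $B=N\sqrt{\gamma+\lambda^2m_o^{2k}}$ at $m_o$, and Eq. (4) applies.
- Otherwise, $\alpha$ lies between $0$ and the value at which $m_o=\bar m$. The function $\alpha\mapsto U_\alpha'(\bar m)$ is concave and positive at both ends.

Let $m_*(\alpha)$ be the first zero of $U_\alpha'$ above $\ell(\alpha)$. At any zero,

$$Q^2=\frac{N^2}{1-m^2},\qquad mU_\alpha''(m)=k(1-\alpha)\lambda m^k-\frac B{1-m^2}. \tag{17}$$

Every zero above $\bar m$ therefore has $U_\alpha''<0$ and $\Delta>0$. In particular, $m_*(0)=\sqrt{q_+}$ is a simple zero. Also $m_*(1)=m_0$.

If $m=m_*(\alpha)\le\bar m$, then $m>m_o$, so $P=\alpha\Lambda\lambda m^k-(1-\alpha)\sqrt\gamma$ is positive. Direct calculation at this zero gives

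$$N^2\lambda m^k-(1-\alpha)B=\alpha\Lambda P>0,\qquad\partial_\alpha U_\alpha'(m)=-\Lambda P/N^2<0. \tag{18}$$

A first zero has $U_\alpha''\le0$. For $\alpha<1$, Eqs. (17) and (18) then give

$$Q^2\ge k(1-\alpha)N^2\lambda m^k/B>k(1-\alpha)^2.$$

Hence $\Delta>0$ at $m_*(\alpha)$ for every $\alpha$, the case $\alpha=1$ being immediate.

**Lemma 5 (trapping intervals).** Each $\alpha^\circ\in[0,1]$ has a compact neighborhood $\mathcal J$ in $[0,1]$ and a compact interval $I\subset(0,1]$ with the following properties for $\alpha\in\mathcal J$. Call the endpoints of $I$ other than $1$ its *walls*.

1. $\Delta>0$ on $I$, and $m_*(\alpha)\in I$.
2. At every zero of $U_\alpha'$ in $I$, the value of $U_\alpha$ exceeds its values at the walls.
3. If $\alpha<\alpha^\circ$, then $m_*(\alpha)$ is the only zero in $I$.

For $\alpha^\circ=0$, the interval can be arbitrarily short.

*Proof.* The equation $U_\alpha''=0$ reads $k(1-\alpha)\lambda m^{k-1}(1-m^2)^{3/2}=N$. By strict log-concavity it has at most two roots, counted with multiplicity. So $U_\alpha'$ has at most three zeros in $(0,1)$, with multiplicity. Consider the order of the zero $m^\circ=m_*(\alpha^\circ)$. If it is not simple, then $m^\circ\le\bar m$ and Eq. (18) applies.

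*Order one or three.* Here $m^\circ$ is a strict local maximum, and we take a short interval $I$ around it. For nearby $\alpha$, it contains exactly one zero. For order one, this is the implicit function theorem. For order three, Eq. (18) writes the zero set as a graph $\alpha=\alpha(m)$. The function $\alpha(m)-\alpha^\circ$ vanishes to order exactly three, so it is locally strictly monotone.

*Order two.* Since $U'_{\alpha^\circ}\to-\infty$ at $1$, there is exactly one further zero above $m^\circ$, and it is simple. The function $U_{\alpha^\circ}$ increases up to that zero. Take $I=[l,1]$ with $l$ slightly below $m^\circ$. By Eq. (18), the double zero disappears when $\alpha$ decreases, leaving only the simple one.

In both cases, choose the left endpoint above $\ell(\alpha^\circ)$ and close enough to $m^\circ$ that $\Delta>0$ there. Then $U'_{\alpha^\circ}>0$ from $\ell(\alpha^\circ)$ to that endpoint. The remaining assertions extend from $\alpha^\circ$ to a neighborhood by continuity. □

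**Proof of Theorem 2.** The first two derivatives of $\mathsf H_\alpha$ are bounded on the unit ball. So there is $\eta_0>0$ such that a step of any size $\eta'\le\eta_0$ raises $\mathsf H_\alpha$ by at least $\frac{\eta'}2\|\operatorname{grad}\mathsf H_\alpha\|^2$. Letting $\eta'$ run from $0$ to $\eta$ joins consecutive iterates by a continuous path. On this path, $\mathsf H_{\alpha_t}$ never falls below its initial value.

Take $\kappa\le\delta^3$, with $\delta$ small. Call $t$ *settled* if $\|\operatorname{grad}\mathsf H_{\alpha_t}(x_t)\|\le\delta$. Each change of $\alpha$ alters $\mathsf H$ by at most $C\kappa\eta$. An unsettled step therefore raises $\mathsf H_{\alpha_t}(x_t)$ by at least $\eta\delta^2/4$. Since $\mathsf H$ is bounded, the next settled time always comes within $C/(\eta\delta^2)$ steps. During that wait, $\alpha$ moves by $O(\delta)$ and $\mathsf H$ falls by at most $O(\delta)$.

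*The iterate stays trapped.* Fix $\mathcal J$ and $I$ from Lemma 5. By Lemma 4, properties 1–2 and compactness, there is $c'>0$ such that the following holds for small $\delta$. At every settled time with $(\alpha_t,m_t)\in\mathcal J\times I$, the value $\mathsf H_{\alpha_t}(x_t)$ exceeds $U_{\alpha_t}$ at the walls by $c'$.

Suppose some iterate in $\mathcal J\times I$ has a fixed positive margin of this kind. Until the next settled time, the margin shrinks by only $O(\delta)$. Since $\mathsf H_\alpha\le U_\alpha$, the continuous path cannot touch a wall. At the settled time the margin is again at least $c'$. Hence $m_t\in I$ for as long as $\alpha_t\in\mathcal J$.

*The traps lead to the endpoint.* Call $b\in(0,1]$ *reached* if, to any prescribed accuracy and for all small enough $\kappa$, every admissible run has a time at which

$$\big(\alpha_t,\;m_t,\;\mathsf H_{\alpha_t}(x_t)\big)\approx\big(b,\;m_*(b),\;U_b(m_*(b))\big).$$

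The value $1$ is reached at $t=0$. Let $\alpha^\circ$ be the infimum of the reached values, and take its $\mathcal J$ and $I$. Some reached $b$ lies in the relative interior of $\mathcal J$. By properties 1–2, the iterate is trapped from the corresponding time on.

Suppose $\alpha^\circ>0$, and choose $0<b'<\alpha^\circ$ in the interior of $\mathcal J$. There is a later settled time with $\alpha_t=b'+O(\delta)$. Lemma 4 and property 3 show that $b'$ is reached, a contradiction.

Thus $\alpha^\circ=0$, and $m_t\in I$ for all $t\ge T_d$. Choose $I$ within $\varepsilon/2$ of $\sqrt{q_+}$ and apply Lemma 1. □
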